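\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tls}{\theta_{\mathrm{ls}}}
\newcommand{\Els}{\mathcal{E}_{\mathrm{ls}}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\vol}{vol}

\title{\textbf{On Sub-Sampling for Mixture of Linear Regressions:\\ A Short Proof by Volume}}
\author{Claude}
\date{Autonomous unpublished manuscript}

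\begin{document}
\maketitle

\begin{abstract}
One way to fit $k$ linear predictors to a dataset is to draw a small sub-sample, run least squares on each of its partitions, and keep the best result. The main theorem of Ghosh, Mazumdar, Pal and Sen (2022) says that this minimizes the min-loss up to an additive $\epsilon$, with no generative model. Their proof rests on a theorem about random design regression, and through it on concentration of random matrices and vectors. In this paper we give a self-contained proof of about one page, whose only probabilistic tools are Markov's inequality and a union bound over the $k$ predictors. The proof also gives more: the sample size grows as $1/\epsilon$ instead of $1/\epsilon^2$, up to a logarithm, and does not depend on the size of the smallest cluster.
\end{abstract}

\section{Introduction}

A mixture of linear regressions describes data in which different sub-populations obey different linear laws. In the \emph{non-realizable} setting, nothing is assumed about how the labels were produced. One looks for $k$ linear predictors, or lines, and charges each data point the squared error of the line that fits it best. Minimizing this \emph{min-loss} is NP-hard \citep{yi2014}.

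\citet{ghosh2022} proposed an approximation algorithm that searches over all partitions of a random sub-sample $A$. The result they call their main theorem (Theorem 4.7 there) states that, with probability at least $1-2\delta$, its min-loss is within $\epsilon$ of the optimum once
\begin{equation}\label{eq:source}
|A|=\tilde\Omega\left(\frac{k^2\alpha}{\epsilon^2\lmin}\Big(d+\log\frac k\delta\Big)\right).
\end{equation}
Here $d$ is the dimension, while $\alpha$ and $\lmin$ are lower bounds on the relative sizes and the covariance eigenvalues of the optimal clusters. The notation hides logarithms and the bounds on the data and the optimal lines.

Their proof counts the draws in each cluster by Hoeffding's inequality, splits the labels into a linear part, a bias and a noise, and invokes a regression theorem of \citet{hsu2011}. Most of the work lies inside that theorem, which controls the sample covariance, the bias and the noise by three separate tail bounds. In this paper we replace all of these steps by a single integral over an ellipsoid.

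\subsection{Summary of Contributions}

\noindent{\bf A proof from first principles:} If least squares on the sub-sample lands far from the optimum, then by convexity a whole region of distant parameters fits the sub-sample almost as well as the optimum does. This region has known volume, so Markov's inequality shows that it is unlikely to exist. We use no matrix or vector concentration, no covering net, and no count of the draws in a cluster. (Section~\ref{sec:guarantee}, Appendix~\ref{app:main}).

\medskip
\noindent{\bf A stronger guarantee:} For the same algorithm, under a subset of the original assumptions, $\tilde O\big(\frac{k}{\epsilon\lmin}(d+\log\frac k\delta)\big)$ draws suffice. This is \eqref{eq:source} multiplied by $\epsilon/(k\alpha)$. It gives the original theorem for all $\epsilon$ when $k\alpha$ is bounded below, and for all $\epsilon\le k\alpha$ with a constant independent of $\alpha$. (Section~\ref{sec:guarantee}).

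\medskip
\noindent{\bf The role of $\alpha$:} Some such proviso is necessary, because \eqref{eq:source} tends to zero with $\alpha$. We show that the algorithm can need $\Omega(1/\epsilon)$ draws. Thus our dependence on $\epsilon$ is optimal up to the logarithm, and \eqref{eq:source}, if read as uniform in $\alpha$, is false when $\alpha$ is polynomially smaller than $\epsilon$. (Section~\ref{sec:alpha}).

\subsection{Related Work}

Later work on the non-realizable problem studies alternating minimization (AM) and expectation maximization \citep{ghosh2024,ghosh2026}. We know of no other published proof of the sub-sampling theorem. \citet{ghosh2022} also give a Rademacher bound and an AM guarantee, which are independent of it and are not treated here. The AM guarantee does not hold for general bounded covariates as originally stated; see the correction in \citet{ghosh2024}.

Bounds for a single regression, comparable to our Lemma~\ref{lem:main}, are known, and our contribution there is the proof. The usual analysis of sampled least squares combines a spectral bound on the sampled design with a bound on the sampled gradient \citep{drineas2011,hsu2011}. Closest to our argument is the analysis of exp-concave losses on a bounded set by \citet{mehta2017}, which combines an exponential moment with a covering net. \citet{yang2018} use a net and vector concentration, and \citet{puchkin2023} remove a logarithm by chaining.

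Each of our ingredients has a precedent. The shrunken copy of a convex body comes from the analysis of universal portfolios by \citet{blum1999}; see also \citet{hazan2007}. Integrating an exponential moment over the parameters is the basic step of PAC-Bayesian analysis \citep{zhang2006,audibert2011}. Pulling a convex minimizer back to the boundary of a neighborhood is classical \citep{hjort1993}. In clustering, enumerating the partitions of a sample goes back to \citet{inaba1994}, and the cluster size threshold $\epsilon n/k$ appears in \citet{meyerson2004}.

\section{Problem Formulation}

The dataset $\{x_i,y_i\}_{i=1}^n$, with $x_i\in\reals^d$ and $y_i\in\reals$, is fixed throughout, and all probabilities refer to the sub-sample. The min-loss of $\theta=(\theta_1,\ldots,\theta_k)$ is
\[
L(\theta)=\frac1n\sum_{i=1}^n\min_{j\in[k]}\,(y_i-\ip{x_i}{\theta_j})^2 .
\]
For a multiset $P$ of indices and $\beta\in\reals^d$, write $\Els(P,\beta)=\sum_{i\in P}(y_i-\ip{x_i}{\beta})^2$, and let $\tls(P)$ minimize this over $\reals^d$. For definiteness we take the minimizer of least norm, but our upper bound holds for any choice.

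Let $\theta^*$ minimize $L$, and let $B_1^*,\ldots,B_k^*$ be the corresponding partition of $[n]$ into clusters. Thus $\theta_j^*$ is a least-squares solution on $B_j^*$, and $L(\theta^*)=\frac1n\sum_j\Els(B_j^*,\theta_j^*)$. Set
\[
\alpha_j=\frac{|B_j^*|}{n},\qquad \Sigma_j=\frac1{|B_j^*|}\sum_{i\in B_j^*}x_ix_i^\top .
\]
Norms are Euclidean and logarithms are natural.

\section{Sub-sampling in the non-realizable setting}

\subsection{Sub-Sample Algorithm}

Algorithm~\ref{alg:sub} restates Algorithm 2 of \citet{ghosh2022}.

\begin{algorithm}[htbp]
\caption{Sub-sample, enumerate and refit}
\label{alg:sub}
\begin{algorithmic}[1]
\STATE Draw $A=(I_1,\ldots,I_m)$ independently and uniformly from $[n]$.
\FOR{each partition of the $m$ draws into parts $P_1,\ldots,P_k$, possibly empty}
\STATE Form the candidate $(\tls(P_1),\ldots,\tls(P_k))$ and compute its min-loss $L$.
\ENDFOR
\STATE Take a candidate of least min-loss. Let $S_j\subseteq[n]$ be the points best fitted by its $j$th line, with ties going to the smallest $j$.
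\STATE \textbf{Output:} $\theta^+=(\tls(S_1),\ldots,\tls(S_k))$.
\end{algorithmic}
\end{algorithm}

On $S_j$, the line $\theta_j^+$ does at least as well as the line it replaces. Hence
\begin{equation}\label{eq:refit}
L(\theta^+)\le L(\theta)\quad\text{for every candidate }\theta,
\end{equation}
and it is enough to exhibit one good candidate.

\subsection{Theoretical Guarantees}
\label{sec:guarantee}

\begin{assumption}\label{asm}
For all $i\in[n]$ and $j\in[k]$:
\begin{itemize}
\item every eigenvalue of $\Sigma_j$ is at least $\lmin>0$;
\item $|y_i|\le b$, $\|x_i\|\le R$ and $\|\theta_j^*\|\le w$.
\end{itemize}
\end{assumption}

These are two of the five conditions in Assumption 4.6 of \citet{ghosh2022}. We do not need the other three, namely $\alpha_j\ge\alpha$ and two bounds involving the residuals.

Put $M=b+wR$, which bounds the residual of every optimal line at every data point. Since $\theta_j^+$ also does at least as well as the zero vector on $S_j$, we always have $L(\theta^+)\le b^2\le M^2$. So only $\epsilon<M^2$ needs an argument.

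\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, and let $0<\epsilon<M^2$ and $0<\delta<1$. If
\[
|A|\ge K\Big(d\log K+\log\frac k\delta\Big),\qquad\text{where}\quad K=\frac{200\,kM^2R^2}{\epsilon\,\lmin},
\]
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:sub} satisfies $L(\theta^+)\le L(\theta^*)+\epsilon$.
\end{theorem}

\noindent\textit{Proof Sketch:} Consider the candidate that sorts the draws by their optimal clusters. For a large cluster, the nearly optimal lines form an ellipsoid. We average over it an exponential that has mean at most one, and that is large at lines with high true excess loss and low sampled excess loss. If the fitted line leaves the ellipsoid, this exponential is large on a shrunken copy of the ellipsoid, which is unlikely by Markov's inequality. The small clusters can borrow the line of a large one. The full proof is in Appendix~\ref{app:main}.

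\begin{corollary}[Theorem 4.7 of \citealp{ghosh2022}]\label{cor:source}
Let Assumption~\ref{asm} hold, and suppose $\min\{\epsilon,M^2\}\le c\,k\alpha$. Then the sample size \eqref{eq:source}, with a hidden constant depending only on $c,b,w,R$, gives $L(\theta^+)\le L(\theta^*)+\epsilon$ with probability at least $1-\delta$.
\end{corollary}

Indeed, for $\epsilon<M^2$ we have $K\le 200\,cM^2R^2\cdot k^2\alpha/(\epsilon^2\lmin)$. Taking $c=1$ covers every $\epsilon\le k\alpha$, however small $\alpha$ is. Taking $c=M^2/(k\alpha)$ covers every $\epsilon>0$ whenever $k\alpha$ is bounded below. This includes constant $\alpha$, the non-degenerate case that the original assumption is meant to describe, as well as balanced clusters with $k$ growing.

\begin{remark}[Running time]
The algorithm examines $k^{|A|}$ candidates. With the other parameters fixed, Theorem~\ref{thm:main} gives additive error $O(\log\log n/\log n)$ in time polynomial in $n$. The earlier analysis gave $\tilde O(1/\sqrt{\log n})$.
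\end{remark}

\subsection{Dependence on $\epsilon$ and $\alpha$}
\label{sec:alpha}

The next result, proved in Appendix~\ref{app:lower}, is not needed for Theorem~\ref{thm:main}. It shows that the condition in Corollary~\ref{cor:source} cannot be dropped.

\begin{proposition}\label{prop:lower}
Let $0<\alpha\le\epsilon\le1/4$ be rational. There is a dataset with $k=3$, $d=1$, $\min_j\alpha_j=\alpha$ and $L(\theta^*)=0$, satisfying Assumption~\ref{asm} with $\lmin=1/2$, $R=1$ and $b=w=3$, on which $\PP[L(\theta^+)>\epsilon]\ge1/2$ whenever $1\le|A|\le1/(4\epsilon)$.
\end{proposition}

The optimal residuals vanish here, so all five original conditions hold. For $\alpha=\epsilon^{1+a}$ with fixed $0<a<1$, the sample size \eqref{eq:source} is $\tilde O(\epsilon^{a-1})$, which falls below $1/(4\epsilon)$ as $\epsilon\to0$.

\begin{remark}
The original proof assumes along the way that $|A|$ is at least of order $\alpha^{-1}\log(k/\delta)$. This condition is absent from the statement, and it excludes our example. That proof also ends with a factor $\sum_j\sqrt{\alpha_j}$, which is at most $k\sqrt\alpha$ if $\alpha$ is an \emph{upper} bound on the $\alpha_j$. If \eqref{eq:source} is read in that way, then $k\alpha\ge1$ and Corollary~\ref{cor:source} again covers every $\epsilon$.
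\end{remark}

\section{Conclusion}

The guarantee for the sub-sample algorithm follows from convexity, the scaling of volume and Markov's inequality. The resulting sample size has the right dependence on $\epsilon$, up to a logarithm. We have not determined the best joint dependence on $k$, $d$ and $\lmin$.

\begin{thebibliography}{99}

\bibitem[Audibert and Catoni(2011)]{audibert2011}
J.-Y. Audibert and O. Catoni. Robust linear least squares regression. \emph{Annals of Statistics}, 39, 2011.

\bibitem[Blum and Kalai(1999)]{blum1999}
A. Blum and A. Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning}, 35, 1999.

\bibitem[Drineas et~al.(2011)]{drineas2011}
P. Drineas, M. W. Mahoney, S. Muthukrishnan, and T. Sarl\'os. Faster least squares approximation. \emph{Numerische Mathematik}, 117, 2011.

\bibitem[Ghosh(2026)]{ghosh2026}
A. Ghosh. Expectation maximization (EM) converges for general agnostic mixtures. arXiv:2604.05842, 2026.

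\bibitem[Ghosh and Mazumdar(2024)]{ghosh2024}
A. Ghosh and A. Mazumdar. Agnostic learning of mixed linear regressions with EM and AM algorithms. In \emph{ICML}, 2024. arXiv:2406.01149.

\bibitem[Ghosh et~al.(2022)]{ghosh2022}
A. Ghosh, A. Mazumdar, S. Pal, and R. Sen. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166, 2022.

\bibitem[Hazan et~al.(2007)]{hazan2007}
E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.

\bibitem[Hsu et~al.(2011)]{hsu2011}
D. Hsu, S. M. Kakade, and T. Zhang. An analysis of random design linear regression. arXiv:1106.2363, 2011. Later versions are titled \emph{Random design analysis of ridge regression}.

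\bibitem[Inaba et~al.(1994)]{inaba1994}
M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{Symposium on Computational Geometry}, 1994.

\bibitem[Mehta(2017)]{mehta2017}
N. A. Mehta. Fast rates with high probability in exp-concave statistical learning. In \emph{AISTATS}, 2017. arXiv:1605.01288.

\bibitem[Meyerson et~al.(2004)]{meyerson2004}
A. Meyerson, L. O'Callaghan, and S. Plotkin. A $k$-median algorithm with running time independent of data size. \emph{Machine Learning}, 56, 2004.

\bibitem[Puchkin and Zhivotovskiy(2023)]{puchkin2023}
N. Puchkin and N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. In \emph{COLT}, 2023. arXiv:2302.10726.

\bibitem[Yang et~al.(2018)]{yang2018}
T. Yang, Z. Li, and L. Zhang. A simple analysis for exp-concave empirical minimization with arbitrary convex regularizer. In \emph{AISTATS}, 2018. arXiv:1709.02909.

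\bibitem[Yi et~al.(2014)]{yi2014}
X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. In \emph{ICML}, 2014. arXiv:1310.3745.

\bibitem[Zhang(2006)]{zhang2006}
T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52, 2006.

\end{thebibliography}

\newpage
\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We first treat one cluster $B\subseteq[n]$, with least-squares solution $\beta$ and residuals $r_i=y_i-\ip{x_i}{\beta}$. The excess loss of $\beta+u$ at a point $i\in B$ is
\[
f_i(u)=\ip{x_i}{u}^2-2r_i\ip{x_i}{u}.
\]
Set $f_i=0$ for $i\notin B$. The normal equations $\sum_{i\in B}r_ix_i=0$ give
\begin{equation}\label{eq:excess}
\frac1n\sum_{i=1}^n f_i(u)=\frac1n\sum_{i\in B}\ip{x_i}{u}^2=:q(u).
\end{equation}

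\begin{lemma}\label{lem:main}
Suppose that $\|x_i\|\le1$ and $|r_i|\le1$ for $i\in B$, and that $q(u)\ge\eta\|u\|^2$ for all $u$, where $0<\eta\le1$. Let $P$ consist of those draws $I_1,\ldots,I_m$ that fall in $B$. Then, with $s=\eta/50$,
\[
\PP\big[\,q(\tls(P)-\beta)>\eta\,\big]\le s^{-d}e^{-ms}.
\]
\end{lemma}

\begin{proof}
The ellipsoid $U=\{u:q(u)\le\eta\}$ lies in the unit ball. For $u\in U$ we therefore have $|f_i(u)|\le3|\ip{x_i}{u}|\le3$ on $B$. So a uniform index $I\in[n]$ satisfies $\EE f_I(u)=q(u)$ and $\EE f_I(u)^2\le9q(u)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\[
\EE\,e^{-f_I(u)/18}\le1-\frac{q(u)}{18}+\frac{q(u)}{36}\le e^{-q(u)/36}.
\]
Let $F(u)=\sum_{t=1}^m f_{I_t}(u)=\Els(P,\beta+u)-\Els(P,\beta)$. By independence of the draws,
\[
Z=\frac1{\vol U}\int_U\exp\Big(\frac{m\,q(u)-2F(u)}{36}\Big)\,du
\qquad\text{satisfies}\qquad \EE Z\le1 .
\]

Now suppose that $\hat u=\tls(P)-\beta$ lies outside $U$. The function $F$ is convex and $F(\hat u)\le F(0)=0$. Hence the segment from $0$ to $\hat u$ contains a point $v$ with $q(v)=\eta$ and $F(v)\le0$. The set $(1-s)v+sU$ lies in $U$ and has volume $s^d\vol U$. At each of its points $u=(1-s)v+sh$, with $h\in U$, convexity of $F$ and the triangle inequality for the norm $\sqrt q$ give
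\[
F(u)\le sF(h)\le3ms,\qquad q(u)\ge(1-2s)^2\eta\ge\eta-4s=46s .
\]
The integrand is thus at least $e^{ms}$ on this set, and so $Z\ge s^de^{ms}$. By Markov's inequality this has probability at most $s^{-d}e^{-ms}$.
\end{proof}

It remains to apply the lemma to the large clusters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Divide the covariates by $R$ and the labels by $M$, and accordingly $\lmin$ by $R^2$ and $\epsilon$ by $M^2$. The algorithm commutes with this rescaling. We now have $\|x_i\|\le1$ and $|y_i-\ip{x_i}{\theta_j^*}|\le1$ for all $i$ and $j$. Also $\lmin\le1$, $\epsilon<1$ and $K=200k/(\epsilon\lmin)$. Put $\eta=\epsilon\lmin/(4k)$, so that $s=\eta/50=1/K$.

Let $P_j$ consist of the draws that fall in $B_j^*$, and let $\theta$ be the candidate with $\theta_j=\tls(P_j)$. Call cluster $j$ \emph{large} if $\alpha_j\ge\epsilon/(4k)$. At least one cluster is large, since some $\alpha_j\ge1/k$. For a large cluster, the form in \eqref{eq:excess} is $q_j(u)=\alpha_j\,u^\top\Sigma_ju\ge\eta\|u\|^2$. By Lemma~\ref{lem:main} and a union bound, except with probability $kK^de^{-m/K}\le\delta$, every large cluster satisfies
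\[
q_j(\theta_j-\theta_j^*)\le\eta,\qquad\text{and hence}\qquad\|\theta_j-\theta_j^*\|\le1 .
\]

On this event we bound $L(\theta)$ by assigning a line to each cluster. A large cluster uses its own line. By \eqref{eq:excess}, its contribution exceeds its contribution to $L(\theta^*)$ by at most $\eta\le\epsilon/k$. Any other cluster $l$ uses the line $\theta_j$ of some large cluster. Since $\|\theta_j-\theta_j^*\|\le1$, this line has absolute residual at most $2$ at every data point, so cluster $l$ contributes at most $4\alpha_l<\epsilon/k$. Summing over the $k$ clusters and using \eqref{eq:refit},
\[
L(\theta^+)\le L(\theta)\le L(\theta^*)+\epsilon. \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

\begin{proof}
Let every $x_i$ equal $1$, and give the labels $1,2,3$ to fractions $1-\alpha-\epsilon$, $\alpha$, $\epsilon$ of the points. Then $\theta^*=(1,2,3)$ has zero loss, every $\Sigma_j$ equals $1$, and the stated bounds hold.

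With probability at least $1-(\alpha+\epsilon)|A|\ge1/2$, every draw has label $1$. In that case each line of each candidate equals $1$, or equals $0$ if its part is empty. All labels are nearer to $1$ than to $0$, so the whole dataset is assigned to the first line that equals $1$. The output then consists of two zeros and the mean label $1+\alpha+2\epsilon<2$. Every point with label $3$ has loss greater than $1$, and so $L(\theta^+)>\epsilon$.
\end{proof}

\end{document}
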